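# The error threshold of multi-stage group testing

Claude

*Autonomous unpublished manuscript*

## 1 Multi-stage schemes and their error threshold

Screening experiments are usually run in batches, and each batch can be designed after the previous one has been read. With reliable tests, two batches already need only as many tests as full adaptivity, up to a constant factor [5]. With adversarial errors and up to $d$ positives, a single batch tolerates only an $O(1/d)$ fraction of false negatives, even if the decoder may output a long list [3]. We add one parameter to the error model of [9, 12]: the number $s$ of batches, or *stages*. It turns out that no fixed number of stages matches full adaptivity.

- With an output list whose size is independent of the number $N$ of items, the largest tolerable fraction of errors is $(1+o(1))/(\mathrm e\,d^{1/s})$ as $d^{1/s}\to\infty$, uniformly in $s$. If $d=b^s$ for an integer $b$ that is large in terms of $s$, it is **exactly** $(b-1)^{b-1}/b^b$ (Theorem 1.10).
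- For fixed $s$, large $d$ and false negatives only, the same asymptotic fraction can be tolerated with no list at all (Theorem 1.12).
- For $N\ge 8d^3$ and list parameter $\ell\le d$, Section 2 determines the number of tests for every fixed $s\ge2$, up to a logarithmic factor in one of four terms. It also shows that $\Theta(\log d)$ stages are necessary and sufficient to match full adaptivity, up to a constant factor, for all error budgets.

The upper bounds are probabilistic existence results. We make no claim about running time.

### 1.1 Error-correcting multi-stage schemes

There is an unknown set $S\subseteq[N]$ of at most $d$ positives. A test is a subset of $[N]$, and its true outcome is positive iff it meets $S$. An adversary who sees the tests may falsify some outcomes.

**Definition 1.1** (Multi-stage scheme)**.** An *$s$-stage scheme* performs $s$ batches of tests, each determined by the outcomes reported for earlier batches, and then outputs a set $R\subseteq[N]$. It is a *$(d,\ell,e_0,e_1)$-scheme* if
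$$S\subseteq R\quad\text{and}\quad |R|<|S|+\ell$$
whenever $|S|\le d$ and the whole run has at most $e_0$ false positives and $e_1$ false negatives. Let $t_s(d,\ell,e_0,e_1,N)$ be the least worst-case total number of tests of such a scheme.

The case $\ell=1$ is exact recovery. The case $s=1$ gives the list-separable matrices of [9]. A scheme can halt when it is about to exceed its test budget, so we assume that the budget is respected on every outcome sequence.

We want to know what fraction of errors can be tolerated at positive rate, that is, with $O(\log N)$ tests.

**Definition 1.2** (Error threshold)**.** Let $\tau_s(d)$ be the supremum of all $\tau$ for which there are constants $\ell$ and $C$ with the following property. For all $N\ge2$ and $t\ge C\ln N$, some $s$-stage scheme with at most $t$ tests is a $(d,\ell,e_0,e_1)$-scheme simultaneously for all $e_0+e_1\le\tau t$.

We view a column $\mathbf M^j$ of a binary matrix as a set of rows, and write $\mathbf M[X]=\bigcup_{j\in X}\mathbf M^j$. To *apply $\mathbf M$ to a pool* $P\subseteq[N]$ is to test the intersection of each row with $P$. We write $x_+=\max\{x,0\}$. For real $b\ge1$ put
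$$\rho(b):=\max_{0\le x\le1}x^{b-1}(1-x)=\frac{(b-1)^{b-1}}{b^b},\tag{1}$$
with $0^0=1$. Then $\rho(b)\le 1/b$, and $\rho(b)=(1+o(1))/(\mathrm e b)$ as $b\to\infty$.

### 1.2 Lower bounds

#### 1.2.1 Known bounds

A matrix is *$d^r$-disjunct* if $|\mathbf M^j\setminus\mathbf M[X]|\ge r$ whenever $|X|\le d$ and $j\notin X$. The threshold for these matrices is classical.

**Theorem 1.3** (D'yachkov–Rykov–Rashad [7])**.** *Fix $d$ and $\gamma>0$. There are $d^{\gamma t}$-disjunct matrices with $t\to\infty$ rows and $2^{\Omega(t)}$ columns if and only if $\gamma<\rho(d+1)$.*

Lists do not change the order of the tolerable fraction of false negatives.

**Lemma 1.4** (Cheraghchi [3, Lemma 4])**.** *For every one-stage $(d,\ell,e_0,e_1)$-scheme with $t$ tests and every $\epsilon>0$, either $e_1<t/(\epsilon d)$ or $\ell-1\ge(1-\epsilon)(N-d+1)$.*

A footnote in [3, Section 3] states that the negative results of that section also hold for adaptive measurements. Theorem 1.10 shows that Lemma 1.4 does not extend to the adaptive schemes of Definition 1.1, even for two stages.

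Limited adaptivity has been studied in the search for a single element with a bounded number of lies. There, two batches are asymptotically as good as full adaptivity [1, 4, 6]. For multi-stage group testing with random noise, see [2, 13].

#### 1.2.2 Our bounds

The proof of Lemma 1.4 hides one of $d$ random positives. Against $s$ stages, we hide a nested sequence of random sets and release them one layer at a time.

**Lemma 1.5** (Hiding bound)**.** *Let $\beta=\lfloor d^{1/s}\rfloor$. For all $\ell$, $e_1$ and $N$,*
$$t_s(d,\ell,0,e_1,N)\ \ge\ \Big(1-\frac{d+\ell}{N}\Big)\frac{e_1+1}{\rho(\beta)}.$$
*In particular, $\tau_s(d)\le\rho(\beta)$.*

*Proof.* Consider a scheme with $t$ tests. Put $n_i=\beta^{s-i}$ for $0\le i\le s$. Draw $x_1,\dots,x_{n_0}$ independently and uniformly from $[N]$, and let $S$ be the set of items drawn. In stage $i$, report a test as positive iff it contains some $x_a$ with $a>n_i$. There are no false positives. Let $F$ be the number of false negatives.

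Condition on the $x_a$ with $a>n_{i-1}$, which determine the tests of stage $i$. Such a test is falsely negative only if it avoids all $x_a$ with $n_i<a\le n_{i-1}$ and contains one of $x_1,\dots,x_{n_i}$. If it omits a fraction $q$ of the items, this has probability
$$q^{(\beta-1)n_i}(1-q^{n_i})\le\rho(\beta).$$
Hence $\mathrm E[F]\le\rho(\beta)t$.

Since $n_s=1$, the output $R$ is independent of $x_1$. If $F\le e_1$, then $x_1\in R$ and $|R|<d+\ell$. Thus $\mathrm{Prob}[F\le e_1]\le(d+\ell)/N$, and Markov's inequality gives the bound. Letting $N\to\infty$ gives the last statement. □

### 1.3 Probabilistic upper bounds

#### 1.3.1 From schemes to density rules

Each stage will apply a random matrix of density $1-\mathrm e^{-\lambda}$ to a pool. It then moves to the output those items that noticeably avoid the negative tests.

Suppose a fraction $z$ of the tests is reported negative, and the number of positives in the pool drops from $h$ to $h'$. We will see that the fraction of errors in this stage is essentially at least
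$$\mathrm{cost}(\lambda,z,h,h'):=z\big(1-\mathrm e^{-\lambda h'}\big)+\big(\mathrm e^{-\lambda h}-z\,\mathrm e^{-\lambda h'}\big)_+ .\tag{2}$$
The first term counts false negatives and the second counts false positives. The difficulty is that the scheme observes $z$ but neither $h$ nor $h'$.

**Definition 1.6** (Density rule)**.** A *rule of length $j$* chooses each $\lambda_i>0$, $1\le i\le j$, as a function of $z_1,\dots,z_{i-1}$. It *guarantees* a function $G$ if
$$\sum_{i=1}^j\mathrm{cost}(\lambda_i,z_i,h_i,h_{i+1})\ge G(h_1)$$
for all $z_1,\dots,z_j\in[0,1]$ and all reals $h_1\ge\dots\ge h_{j+1}\ge1$.

**Lemma 1.7.** *Suppose a rule of length $s$ guarantees a function that is at least $s\tau$ on $[1,d]$. Let $\epsilon>0$, $N\ge2$ and $T\ge\epsilon^{-2}d\ln N$. Then some $s$-stage scheme with $T$ tests per stage outputs at most $2sd/\epsilon^2$ items, and these include $S$ whenever there are fewer than $(\tau-3\epsilon)sT$ errors. Consequently $\tau_s(d)\ge\tau$.*

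*Proof.* Fix $\lambda>0$ and a $T\times N$ matrix $\mathbf M$. Given $Z\subseteq[T]$, call a set $H$ with $1\le|H|\le d$ *deviant* if
$$|Z\setminus\mathbf M[H]|>|Z|\mathrm e^{-\lambda|H|}+\epsilon T.$$
We claim that $\mathbf M$ can be chosen so that:

(i) every $X$ with $1\le |X|\le d$ satisfies $T-|\mathbf M[X]|\ge(\mathrm e^{-\lambda|X|}-\epsilon)T$;

(ii) no $Z$ has $r=\lceil2/\epsilon^2\rceil$ pairwise disjoint deviant sets.

Take independent entries equal to $1$ with probability $1-\mathrm e^{-\lambda}$. By Hoeffding's inequality, (i) fails with probability at most $N^d\mathrm e^{-2\epsilon^2T}\le1/2$. Disjoint sets of columns are independent, so (ii) fails with probability at most
$$2^TN^{dr}\mathrm e^{-2\epsilon^2Tr}\le(2/\mathrm e^2)^T<1/2.$$
This proves the claim.

Let $J(Z)$ be the union of a maximal family of disjoint deviant sets. Then $|J(Z)|\le2d/\epsilon^2$, and no set disjoint from $J(Z)$ is deviant.

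The scheme starts with the pool $P_1=[N]$. Stage $i$ applies the matrix for $\lambda_i$ to $P_i$. If $Z$ is the set of tests reported negative, it sets $z_i=|Z|/T$ and $P_{i+1}=P_i\setminus J(Z)$. The output is $[N]\setminus P_{s+1}$.

Let $h_i=|S\cap P_i|$ and suppose that $h_{s+1}\ge1$. In stage $i$, the set $H=S\cap P_{i+1}$ is not deviant. The number of false negatives is therefore at least
$$|Z\cap\mathbf M[H]|\ge\big(z_i(1-\mathrm e^{-\lambda_ih_{i+1}})-\epsilon\big)T.$$
Every correct negative outcome lies in $Z\setminus\mathbf M[H]$. By (i), the number of false positives is at least
$$\big(\mathrm e^{-\lambda_ih_i}-z_i\mathrm e^{-\lambda_ih_{i+1}}-2\epsilon\big)T.$$
Summing over the stages gives at least $(s\tau-3s\epsilon)T$ errors. □

#### 1.3.2 An exactly optimal rule

Lemma 1.5 suggests that the best total cost with $j$ stages and $n$ positives is
$$V_j(n):=j\rho(b),\qquad b=n^{1/j}.$$
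It also suggests that the first stage should use
$$\lambda=\lambda_j(n):=\frac bn\ln\frac b{b-1}.$$
Since $(\ln\rho)'(b)=\ln(1-1/b)$, for $n>1$ we have
$$V_j'(n)=-\lambda\rho(b),\qquad \rho(b)\,\mathrm e^{\lambda n}=\frac1{b-1}.\tag{3}$$
Also $1\le\lambda n\le2$ for $b\ge2$, and $\lambda n\to1$ as $b\to\infty$.

The induction needs a guarantee for the case where the true number of positives differs from the planned number $n$. We use
$$G_{j,n}(x):=j\rho(b)\Big(2\mathrm e^{-\lambda(x-n)/(2j)}-1\Big).$$
This function is decreasing, and it has the same value and derivative as $V_j$ at $x=n$. Because $2y-1\le y^2$,
$$G_{j,n}(x)\le j\rho(b)\,\mathrm e^{-\lambda(x-n)/j}.\tag{4}$$
For $b\ge2$ it is negative whenever $\lambda x\ge2j+2$.

**Proposition 1.8.** *For every $j\ge1$ there is a $b_j$ such that, for every real $n$ with $n^{1/j}\ge b_j$, some rule of length $j$ guarantees $G_{j,n}$.*

*Proof.* We use induction on $j$, and take $b=n^{1/j}$ large in terms of $j$. Write $G=G_{j,n}$ and $\rho=\rho(b)$. The rule first plays $\lambda=\lambda_j(n)$ and observes $z=\mathrm e^{-\lambda k}$, where $k\in[0,\infty]$. Put
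$$c(x)=z(1-\mathrm e^{-\lambda x}).$$

*Step 1: false positives do not help the adversary.* We claim that it suffices to find a continuation, depending only on $k$, such that
$$c(h_2)+(\text{cost of stages }2,\dots,j)\ \ge\ G(k+h_2).\tag{5}$$
The left side is non-negative, so (5) then holds with $G_+$ in place of $G$.

At any $x\ge0$ with $G(x)>0$, and for large $b$,
$$|G'(x)|\le\mathrm e\rho\lambda\le\lambda\mathrm e^{-2j-2}\le\lambda\mathrm e^{-\lambda x}.$$
Since $G_+$ is non-increasing, it follows that
$$\big(\mathrm e^{-\lambda h_1}-\mathrm e^{-\lambda(k+h_2)}\big)_+\ge G_+(h_1)-G_+(k+h_2).$$
The left side is the second term of (2). Adding the two inequalities proves the claim.

If $\lambda k\ge2j+2$, any continuation satisfies (5). So we assume $\mathrm e^{-2j-2}\le z\le1$.

For $j=1$ we have $\mathrm e^\lambda-1=1/(b-1)$. By (3), (4) and $h_2\ge1$,
$$c(h_2)=\mathrm e^{-\lambda(k+h_2)}(\mathrm e^{\lambda h_2}-1)\ge\rho\,\mathrm e^{-\lambda(k+h_2-n)}\ge G(k+h_2).$$
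This settles the base case. From now on $j\ge2$.

*Step 2: the inequality when $h_2$ is known.* Put $\Phi(x)=G(k+x)-c(x)$. We show that
$$\Phi(x)\le V_{j-1}(x)\qquad\text{for all }x>1.\tag{6}$$
Let $\beta=x^{1/(j-1)}$ and $F(x)=(\mathrm e^{\lambda x}-1)\rho(\beta)^{j-1}$. By the AM–GM inequality,
$$c(x)+(j-1)\rho(\beta)\ge j\big(\mathrm e^{-\lambda(k+x)}F(x)\big)^{1/j}.\tag{7}$$
Now
$$\frac{xF'(x)}{F(x)}=\frac{\lambda x}{1-\mathrm e^{-\lambda x}}-\beta\ln\frac\beta{\beta-1}.$$
The first term increases with $x$. The subtracted term equals $\sum_{i\ge1}\beta^{1-i}/i$, which decreases with $x$. At $x=n/b$ we have $\beta=b$ and $1-\mathrm e^{-\lambda x}=1/b$, so the two terms are equal. Hence
$$F(x)\ge F(n/b)=\frac{\rho^{j-1}}{b-1}=\rho^j\mathrm e^{\lambda n}.$$
Together with (7) and (4), this proves (6).

*Step 3: choosing the next planned number.* Let $x=vn/b$ with $1/4\le v\le\mathrm e^{2j+2}$. As $b\to\infty$, uniformly in $v$ and $z$,
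$$-n\Phi'(x)=\lambda n\Big(\rho\,\mathrm e^{-\lambda(k+x-n)/(2j)}+z\mathrm e^{-\lambda x}\Big)=z+o(1).$$
On the other hand, (3) gives
$$-nV_{j-1}'(x)=(1+o(1))\,\mathrm e^{-1}v^{-j/(j-1)}.$$
The quantity $\mathrm e^{-1}v^{-j/(j-1)}$ is at least $4/\mathrm e$ at the left end of the range, and at most $\mathrm e^{-2j-3}$ at the right end. So for large $b$, some $n'=vn/b$ in the range satisfies
$$\Phi'(n')=V_{j-1}'(n').$$
We have $(n')^{1/(j-1)}\ge b/4\ge b_{j-1}$. By induction, we may continue with a rule that guarantees $G_{j-1,n'}$.

*Step 4: one choice works for every $h_2$.* Let $\mu=\lambda_{j-1}(n')/(2j-2)$. For large $b$,
$$\mu\ge\frac1{2jn'}\ge\frac{b}{2j\,\mathrm e^{2j+2}\,n}\ge\lambda.$$
Use $\xi=\mathrm e^{-\mu x}$ as the variable. Then $G_{j-1,n'}$ is affine in $\xi$. The function $\Phi$ is a constant plus positive multiples of $\xi^{\lambda/(2j\mu)}$ and $\xi^{\lambda/\mu}$, so it is concave in $\xi$.

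At $x=n'$ the two functions have equal derivatives, and $G_{j-1,n'}(n')=V_{j-1}(n')\ge\Phi(n')$ by (6). Therefore $G_{j-1,n'}\ge\Phi$ everywhere, which gives (5). □

#### 1.3.3 A rule for any number of stages

The constant $b_s$ above grows with $s$. To let $s$ grow freely, we use a second rule, which lowers the density whenever almost every test is reported positive.

**Proposition 1.9.** *For every $\eta\in(0,1/10)$ there is a $b^*$, independent of $s$, such that*
$$\tau_s(d)\ge\frac{1-5\eta}{\mathrm e\,d^{1/s}}\qquad\text{whenever }d^{1/s}\ge b^*.$$

*Proof.* Let $B=\mathrm e\,d^{1/s}$ be large in terms of $\eta$. Put
$$U=\ln^2B,\qquad Y=\ln B-4\ln\ln B,\qquad\varphi(u)=U\ln(1+u/U).$$
The rule is $\lambda_1=1/d$ and $\lambda_{i+1}=r(z_i)\lambda_i$, where
$$r(z)=\begin{cases}Bz&\text{if }z\ge\mathrm e^{-Y},\\ \eta&\text{otherwise.}\end{cases}$$

We use the following elementary facts about $\varphi$.

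- It is increasing and $1$-Lipschitz, and $u-u^2/(2U)\le\varphi(u)\le u$.
- For $r\ge1$ we have $\varphi(ru)\le\varphi(u)+U\ln r$.
- The function $\varphi(u)-\varphi(\eta u)$ is increasing.
- For all $u>0$ we have $\varphi(u)\ge(1-2\eta)(1+\ln u)$. For $u\le1$ this follows from $\varphi(u)\ge(1-2\eta)u$. For $u\ge1$ it then follows from $u\varphi'(u)\ge1-2\eta$.

**Claim.** Let $u\ge v>0$, $z\in[0,1]$, $r=r(z)$ and $c=z(1-\mathrm e^{-v})+(\mathrm e^{-u}-z\mathrm e^{-v})_+$. Then
$$\varphi(rv)+(1-2\eta)\ln(B/r)\le\varphi(u)+(1+\eta)Bc.\tag{8}$$

We first deduce the proposition. Suppose $h_1\le d$, and let $\Sigma$ be the total cost. Apply (8) to stage $i$ with $u=\lambda_ih_i$ and $v=\lambda_ih_{i+1}$, so that $rv=\lambda_{i+1}h_{i+1}$. Summing over $i$ and using $s\ln B-\ln d=s$ gives
$$\varphi(\lambda_{s+1}h_{s+1})+(1-2\eta)(s-\ln\lambda_{s+1})\le1+(1+\eta)B\Sigma.$$
Since $h_{s+1}\ge1$, the left side is at least $(1-2\eta)(s+1)$. Thus $(1+\eta)B\Sigma\ge(1-4\eta)s$, and Lemma 1.7 completes the argument.

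We prove the claim in four cases. In the first two, $z=\mathrm e^{-y}$ with $y\le Y$, so that $\ln(B/r)=y$ and $\ln^4B\le r\le B$.

*Case 1: $y\le Y$ and $v\le\eta$.* The first term of $c$ satisfies
$$(1+\eta)Bz(1-\mathrm e^{-v})\ge rv\ge\varphi(rv).$$
Since $y+v\le\ln B$, the second term satisfies
$$B(\mathrm e^{-u}-\mathrm e^{-y-v})_+\ge(y+v-u)_+\ge\varphi(y)-\varphi(u)\ge(1-2\eta)y-\varphi(u).$$

*Case 2: $y\le Y$ and $v>\eta$.* Here $Bc\ge(\eta/2)\ln^4B\ge U\ln r+y$, and $\varphi(rv)\le\varphi(u)+U\ln r$.

*Case 3: $z<\mathrm e^{-Y}$ and $u\le Y-1$.* Here $Bc\ge B(\mathrm e^{1-Y}-\mathrm e^{-Y})\ge\ln^4B\ge\ln(B/\eta)$, and $\varphi(\eta v)\le\varphi(u)$.

*Case 4: $z<\mathrm e^{-Y}$ and $u>Y-1$.* As $B\to\infty$,
$$\varphi(u)-\varphi(\eta v)\ge\varphi(u)-\varphi(\eta u)\ge\varphi(Y-1)-\eta(Y-1)=(1-\eta-o(1))\ln B.$$
For large $B$ this exceeds $(1-2\eta)\ln(B/\eta)$. □

We can now state the main theorem.

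**Theorem 1.10** (The error threshold of $s$ stages)**.**

*(a) For every $s\ge1$ and every $d$ that is sufficiently large in terms of $s$,*
$$\rho(d^{1/s})\le\tau_s(d)\le\rho(\lfloor d^{1/s}\rfloor).$$
*In particular, for every integer $b\ge b_s$,*
$$\tau_s(b^s)=\frac{(b-1)^{b-1}}{b^b}.$$

*(b) As $d^{1/s}\to\infty$, uniformly in $s$,*
$$\tau_s(d)=\frac{1+o(1)}{\mathrm e\,d^{1/s}}.$$

*(c) For all $d,s\ge1$ we have $\tau_s(d)=\Theta(d^{-1/s})$, with absolute constants.*

*Proof.* All the upper bounds on $\tau_s(d)$ come from Lemma 1.5.

For (a), combine Proposition 1.8 with Lemma 1.7, noting that $G_{s,d}\ge s\rho(d^{1/s})$ on $[1,d]$. Part (b) is Proposition 1.9.

For (c), use (b) to choose an integer $a$ such that $\tau_s(d)\ge1/(3d^{1/s})$ whenever $d\ge a^s$. For smaller $d$ we have $\tau_s(d)\ge\tau_s(a^s)\ge1/(3a)$. □

The schemes tolerate any mixture of the two kinds of error, without knowing the mixture. The matching impossibility result uses false negatives only.

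**Open Problem 1.11.** Determine $\tau_s(d)$ exactly when $d$ is not a perfect $s$th power, or when $d^{1/s}$ is small compared with $s$.

#### 1.3.4 Exact recovery

With $\ell=1$, every scheme needs at least $de_0$ tests (see the proof of Theorem 2.5). Against false negatives, however, the list can be dropped without changing the leading constant.

**Theorem 1.12.** *Fix $s\ge1$ and $\eta>0$. For every sufficiently large $d$ there is a constant $C=C(d,s,\eta)$ such that, for all $e_1\ge0$ and $N\ge2$,*
$$t_s(d,1,0,e_1,N)\le(\mathrm e+\eta)\,d^{1/s}e_1+C\ln N.$$

By Lemma 1.5, the constant $\mathrm e$ cannot be lowered.

*Proof.* Let $B=\mathrm e\,d^{1/s}$ and fix $\epsilon\in(0,1/4)$. It suffices to succeed with $T$ tests per stage whenever
$$e_1\le(1-2\epsilon)sT/B\qquad\text{and}\qquad T\ge C'(d)\ln N.$$
Below, $o(1)$ refers to $d\to\infty$.

Let $p\in[1/d,1/2]$. In a random row of density $p$, each binary pattern on at most $d+1$ given columns has probability at least $d^{-d-1}$. By the Chernoff and union bounds, there is a $T\times N$ matrix in which every such pattern occurs $1\pm1/d$ times its expected number of times.

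Start with the pool $[N]$ and $p_1=1/d$. Stage $i$ applies the matrix for $p_i$ to the pool and observes a fraction $z_i$ of negative outcomes. It moves to the output every pool item that lies in fewer than $(1-\epsilon)z_ip_iT$ negative tests. It then sets $p_{i+1}=Bz_ip_i$.

Let $h_i$ be the number of positives in the pool before stage $i$, and put $u_i=p_ih_i$. We have $u_1\le1$, and $p_i\le B^{s-1}/d=o(1)$ for $i\le s$. We show by induction that $u_i\le2s$.

Suppose this holds for $i$. Since $e_1=o(T)$, we get $z_i=(1+o(1))\mathrm e^{-u_i}$. In particular $p_{i+1}\ge p_i$, so the densities used stay in $[1/d,1/2]$. A negative item lies in $(1+o(1))z_ip_iT$ truly negative tests. Hence only positives are output.

Let $H$ be a set of at most $\lceil2s/p_{i+1}\rceil$ positives that remain in the pool. Then $p_i|H|=o(1)$. By inclusion–exclusion, the number of false negatives in stage $i$ is at least
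$$|H|(1-\epsilon)z_ip_iT-|H|^2p_i^2T=(1-\epsilon-o(1))\,p_{i+1}|H|\,T/B.\tag{9}$$
For $|H|=\lceil2s/p_{i+1}\rceil$ this would exceed $e_1$. So $u_{i+1}\le2s$, and (9) applies with $|H|=h_{i+1}$.

Suppose that a positive remains after stage $s$. Put $y=u_2+\dots+u_s$. Then
$$u_{s+1}\ge p_{s+1}=\mathrm e^sz_1\cdots z_s\ge(1-o(1))\mathrm e^{s-1-y}.$$
Since $y+\mathrm e^{s-1-y}\ge s$, summing (9) gives at least $(1-\epsilon-o(1))sT/B>e_1$ false negatives. This is a contradiction. □

## 2 The number of tests of multi-stage schemes

The threshold describes the regime in which the error terms dominate. We now bound $t_s$ for all error budgets. Throughout this section,
$$s\ge2,\qquad d\ge2,\qquad1\le\ell\le d,\qquad N\ge8d^3.$$
Both bounds are expressed through
$$\Psi_s(x):=d\ln N+\frac d\ell\,e_0+d^{1/s}e_1+\min\Big\{\frac x\ell,\ e_1^{1-1/s}x^{1/s}\Big\}.\tag{10}$$
The last term reflects a choice. Either the first stage leaves fewer than about $\ell$ items ambiguous, or the other $s-1$ stages must resolve the ambiguous items.

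### 2.1 Screening matrices

We need matrices in which a small set of columns substantially overlaps only a few columns. This is a form of the lossless expansion used in [3]. Fix $\delta\in(0,1/16]$ and put $A=\lceil60/\delta\rceil$. Say that column $j$ is *crowded by* $X$ if
$$|\mathbf M^j\cap\mathbf M[X\setminus\{j\}]|\ge\delta|\mathbf M^j|.$$

**Definition 2.1** (Screening matrix)**.** Let $h\ge1$ and $w\ge(A/\delta)\ln N$ be integers. An *$(h,w)$-screening matrix* has $Ahw$ rows and $N$ columns of weight $w$, and every $X$ with $|X|\le2h$ crowds at most $A|X|\ln N/w$ columns. When it is applied to a pool, the *suspects* are the pool items that lie in at most $w/4$ negative tests.

**Proposition 2.2.** *An $(h,w)$-screening matrix exists for all such $h$ and $w$.*

*Proof.* As in [9], concatenate a uniformly random code of length $w$ over $Ah$ symbols with the identity code. Fix $X$ with $|X|=x\in[1,2h]$. Fix $Y$ with
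$$|Y|=y=\lfloor Ax\ln N/w\rfloor+1\le x.$$

Expose the codewords of $X\setminus Y$, and then the $wy$ symbols of $Y$ one at a time. Call one of these symbols a *repeat* if it has already appeared in the same position. Given the past, this has probability at most $4/A\le\delta/(2\mathrm e^2)$.

A row containing $m\ge1$ members of $Y$ and at least two members of $X\cup Y$ produces at least $m/2$ repeats. So if $X$ crowds all of $Y$, there are at least $a=\lceil\delta wy/2\rceil$ repeats. This has probability at most
$$\binom{wy}{a}\Big(\frac{\delta}{2\mathrm e^2}\Big)^a\le\mathrm e^{-a}\le N^{-30x}.$$
There are at most $N^{2x}$ pairs $(X,Y)$ for each $x$, and $\sum_{x\ge1}N^{-28x}<1$. □

**Lemma 2.3.** *Apply an $(h,w)$-screening matrix to a pool.*

*(a) If the pool has at most $h$ positives and at least $2h$ suspects, then there are at least $wh/2$ false positives.*

*(b) If $g$ positives of the pool are not suspects, then there are at least $w\min\{g,2h\}/8$ false negatives.*

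*Proof.* A set $X$ with $|X|\le2h$ crowds at most $\delta|X|$ of its own members. Hence at most $2\delta w|X|$ of the ones in its columns share a row with another member of $X$.

For (a), let $X$ consist of the positives of the pool and $h$ negative suspects. Consider the $wh$ ones in the columns of these suspects. At most $wh/4$ lie in negative tests, and at most $4\delta wh\le wh/4$ are shared. The rest lie in distinct false positive tests.

For (b), let $X$ consist of $\min\{g,2h\}$ of the positives in question. At least $w|X|/4$ of their ones lie in negative tests, and at most $w|X|/8$ are shared. □

### 2.2 Lower bounds

#### 2.2.1 Known bounds

De Bonis, Gąsieniec and Vaccaro [5] proved that $t_2(d,1,0,0,N)=\Theta(d\log(N/d))$. For one stage, [9, 12] give
$$t_1(d,\Theta(d),e_0,e_1,N)=\Theta\big(d\log(N/d)+e_0+de_1\big).$$
For smaller $\ell$, their error-free term is $(d^2/\ell)\log N$, with a logarithmic gap between the upper and lower bounds. The lower bound $\Omega(de_0/\ell)$ is due to Cheraghchi [3]. We include its short proof below.

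#### 2.2.2 Our bounds

We first show that a short first stage leaves many items completely ambiguous. This is the private-subset argument of [8, 11], in the list form used in [5, 9]. Put
$$\Lambda=\frac{d^2\ln N}{\ln d}.$$

**Lemma 2.4.** *Let $\mathbf M$ be a $t\times N$ matrix. Let $f$ be an integer with $1\le f\le d/8$ and $tf\le\Lambda/192$. Then there are disjoint column sets $S_0$ and $F$ with $|S_0|\le d/2$, $|F|=f$ and $\mathbf M[F]\subseteq\mathbf M[S_0]$.*

*Proof.* While some column has more than $4t/d$ remaining rows, select it and delete those rows. Fewer than $d/4$ columns are selected.

Let $m=\lfloor d/(4f)\rfloor\ge d/(8f)$ and $u=\lceil4t/(dm)\rceil$. Split what is left of each column into $m$ possibly empty pieces, each of size at most $u$. The number of subsets of $[t]$ of size at most $u$ is at most $(\mathrm et/u)^u\le(d^2/f)^u$.

Call a piece *rare* if it is contained in at most $f$ columns. Since $u-1\le32tf/d^2$, the number of columns with a rare piece is at most
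$$f(d^2/f)^u\le d^2\cdot d^{2(u-1)}\le d^2N^{1/3}\le N/4.$$
Choose a set $F$ of $f$ unselected columns with no rare piece. Each of their $fm\le d/4$ pieces is contained in a column outside $F$. One such column for each piece, together with the selected columns, gives $S_0$. □

**Theorem 2.5.** *There is an absolute constant $c>0$ such that*
$$t_s(d,\ell,e_0,e_1,N)\ge c\,\Psi_s(d^2\ln N/\ln d).$$

*Proof.* Consider a scheme with $t$ tests. We bound the four terms of (10) separately.

*First term.* There are at most $2^t$ outcome sequences, and each output is correct for at most $\binom{2d}d$ sets of size $d$. Thus $2^t\ge(N/2d)^d\ge N^{2d/3}$, and $t\ge\frac23d\ln N$.

*Second term.* Consider an error-free run with $|S|=d$, and let $Y\subseteq S$ have size $\ell$. The output has at least $d$ items, so it is incorrect for $S\setminus Y$. Hence more than $e_0$ of the tests meet $Y$ and avoid $S\setminus Y$. Disjoint sets $Y$ give disjoint sets of tests, so $t\ge\lfloor d/\ell\rfloor(e_0+1)$.

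*Third term.* Lemma 1.5 gives $t\ge d^{1/s}e_1/4$.

*Fourth term.* Let $f=\lfloor\Lambda/(192t)\rfloor$. The bound for the first term gives $f\le d/8$. If $f<8\ell$, then $t=\Omega(\Lambda/\ell)$.

Otherwise, apply Lemma 2.4 to the first-stage matrix, padded to $t$ rows. The first-stage outcome $\mathbf M[S_0]$ is correct for $S_0\cup S'$, for every $S'\subseteq F$. Report this outcome, and report every later test that meets $S_0$ as positive.

What remains, with output $R\cap F$, is an $(s-1)$-stage $(\lfloor f/4\rfloor,\ell,0,e_1)$-scheme on the $f$ items of $F$. Lemma 1.5 gives
$$t\ge\frac{e_1}4\Big(\frac f8\Big)^{1/(s-1)}.$$
Since $f\ge\Lambda/(384t)$, we obtain $t^s\ge(e_1/4)^{s-1}\Lambda/3072$. □

### 2.3 Probabilistic upper bounds

#### 2.3.1 A fixed number of stages

Repeated screening catches all the positives, but it may also catch negatives. Checking every suspect would cost extra stages. We instead check only those suspects whose positive tests could be explained by other suspects.

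To *retest* an item $w$ times is to test it alone $w$ times, and to accept it into the output if at least half of the outcomes are positive.

**Theorem 2.6.** *There is a constant $C_s$, depending only on $s$, such that*
$$t_s(d,\ell,e_0,e_1,N)\le C_s\,\Psi_s(d^2\ln N).$$

*Proof.* Take $\delta=1/(16s)$. Let $T$ be a sufficiently large multiple of $\Psi_s(d^2\ln N)$, where the multiple depends only on $s$. Put $K=T/(8e_1)$. If $e_1=0$, take $K$ as large as needed. Write $\kappa=2sA\ln N/T$. Then
$$T\ge\frac A\delta\,d\ln N,\qquad T>\frac{4de_0}\ell,\qquad T\ge8Ke_1,\qquad K^s>d,\qquad\kappa d\le1.\tag{11}$$
According to which entry attains the minimum in (10), we also have one of
$$\text{(I)}\ \ \kappa d^2<K^{s-1},\qquad\qquad\text{(II)}\ \ s\kappa d^2\le\ell/2.$$

Assume (I). We describe a recursive procedure $\mathrm{Find}(P,D,r)$ that uses $r\le s$ stages. It requires that the pool $P$ has at most $D$ positives, where $D$ is real and
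$$1\le D\le d,\qquad D<K^r,\qquad\kappa D^2<K^{r-1}.\tag{12}$$
The scheme is $\mathrm{Find}([N],d,s)$.

---

**Algorithm 1** $\mathrm{Find}(P,D,r)$

For $i=1,\dots,r$:

1. Let $h_i=\lfloor D/K^{i-1}\rfloor$. If $h_i=0$, set $L_i=\emptyset$. Otherwise, in stage $i$, apply an $(h_i,w_i)$-screening matrix $\mathbf M_i$ to $P$, where $w_i=\lceil T/h_i\rceil$. Remove the set $L_i$ of suspects from $P$.
2. For every $a\le i$, mark as *doubtful* each item of $L_a$ that is crowded by $L_i$ in $\mathbf M_a$. Let $Q_i$ be the set of newly marked items.
3. If $Q_i\ne\emptyset$, retest each of its items $\lceil T/|Q_i|\rceil$ times in stage $i+1$. If moreover $|Q_i|\ge K$, run $\mathrm{Find}(Q_i',|Q_i|/K,r-i-1)$ in stages $i+2,\dots,r$, where $Q_i'$ is the set of unaccepted items of $Q_i$. This work runs in parallel with the later iterations.

Finally, accept every suspect that was never marked.

---

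*The screening catches every positive.* Suppose the pool has at most $h_i$ positives before stage $i$, where $h_i\ge1$. Since $w_ih_i/2\ge T/2>e_0$, Lemma 2.3(a) gives $|L_i|<2h_i$. By Lemma 2.3(b), at most $8e_1/w_i\le h_i/K$ positives remain, hence at most $h_{i+1}$. As $h_{r+1}=0$, every positive belongs to some $L_i$.

*The recursion fits into the remaining stages.* For $a\le i$ we have $|L_i|\le2h_a$. By Definition 2.1 and (12),
$$|Q_i|\le\sum_{a\le i,\ h_a\ge1}\frac{2Ah_i\ln N}{w_a}\le\frac{\kappa D^2}{K^{i-1}}<K^{r-i}.\tag{13}$$
Thus $Q_r=\emptyset$. Also $|Q_i|\le\kappa d^2\le d$.

After retesting, $Q_i'$ contains at most $2e_1|Q_i|/T\le D':=|Q_i|/K$ positives. If $D'<1$, it contains none. Otherwise put $r'=r-i-1$. Then $1\le D'<K^{r'}$, so $r'\ge1$. Since $D'\le d/K$,
$$\kappa(D')^2<\kappa\,\frac dK\,K^{r'}\le K^{r'-1}.$$
So the recursive call satisfies (12). By induction on $r$, every positive is accepted.

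*Few negatives are accepted.* Let $j\in L_a$ be a negative item that is never marked. At least $3w_a/4$ of its tests in $\mathbf M_a$ are reported positive. At most $s\delta w_a=w_a/16$ of them contain another member of $L_a\cup\dots\cup L_r$. This union includes every positive of the pool to which $\mathbf M_a$ was applied.

Hence at least $w_a/2\ge T/(2d)$ tests of $j$ are false positives containing no other member of $L_a$. Charge them to $j$. A negative item accepted by retesting is likewise charged at least $T/(2d)$ false positives. No test is charged twice. So at most $2de_0/T<\ell/2$ negatives are accepted.

*The number of tests.* Each screening, and each retesting of a set $Q_i$, uses at most $2AT$ tests. The number of these operations in the whole recursion is bounded by a function of $s$.

If (II) holds instead, perform only the $s$ screening stages with $D=d$, and output all suspects. These again include every positive. The first two inequalities of (13) show that at most $s\kappa d^2\le\ell/2$ suspects would be marked. The charging argument shows that fewer than $\ell/2$ of the others are negative. □

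**Corollary 2.7.** *Fix $s\ge2$, and let $N\ge8d^3$ and $1\le\ell\le d$. If $\ell=\Omega(d)$, or $e_1\ge d\ln N$, or $e_1\le d^{(s-2)/(s-1)}\ln N$, then*
$$t_s(d,\ell,e_0,e_1,N)=\Theta\Big(d\log N+\frac d\ell\,e_0+d^{1/s}e_1\Big).$$
*For $\ell=1$ and arbitrary $e_0,e_1$, the value of $t_s$ is within a factor $O((\log d)^{1/s})$ of*
$$d\log N+de_0+e_1^{1-1/s}\big(d^2\log N+de_1\big)^{1/s}.$$

*Proof.* Under each of the three conditions, the last term of $\Psi_s(d^2\ln N)$ is at most a constant times the first or the third term.

For $\ell=1$, the minimum in (10) may be replaced by its second entry at the cost of a factor $2$. Indeed, if the first entry is the smaller one, then $x\le e_1$, and the second entry is at most $e_1$. □

**Open Problem 2.8.** Outside the ranges of Corollary 2.7, Theorems 2.5 and 2.6 need not match. The factor $\ln d$ comes from the one-stage Lemma 2.4. Can it be removed?

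#### 2.3.2 Logarithmically many stages

If each of $\log d$ stages is protected against all the errors, the number of tests is of order at least $(e_0+e_1)\log d$. To avoid this loss we let stages fail, and backtrack when a failure shows up. This idea is familiar from noisy binary search [10].

**Theorem 2.9.** *Let $N\ge8d^3$, $1\le\ell\le d$ and $s\ge84\lceil\log_2d\rceil$. Then, with absolute constants,*
$$t_s(d,\ell,e_0,e_1,N)=\Theta\Big(d\log N+\frac d\ell\,e_0+e_1\Big).$$
*The same formula holds for fully adaptive schemes. Conversely, attaining it within a constant factor for all $e_1$ requires $s=\Omega(\log d)$.*

*Proof.* The lower bound and the converse follow from Theorem 2.5, whose constant does not depend on $s$.

For the upper bound, take $\delta=1/16$, $m=\lceil\log_2d\rceil$ and $E=e_0+e_1$. For each *level* $a=0,\dots,m$ put
$$h_a=2^a,\qquad w_a=\Big\lceil16A\ln N+\frac{2e_0}\ell+\frac E{m2^a}\Big\rceil,\qquad n_a=h_aw_a.$$
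Then $n_a\le n_{a+1}\le2n_a$ and $n_a\ge E/m$. Also
$$\sum_an_a=O(d\ln N+de_0/\ell+e_1).$$

The pool always consists of the items not yet accepted. Start at level $m$. A *round* at level $a$ applies an $(h_a,w_a)$-screening matrix to the pool and then proceeds as follows.

- If there are at least $2h_a$ suspects, the round is an *up round*. Move to level $\min\{a+1,m\}$.
- Otherwise it is a *down round*. Retest every suspect $w_a$ times, and move to level $\max\{a-1,0\}$.

Call $n_a$ the *weight* of the round. A round uses at most two stages and $O(n_a)$ tests. Stop when the down rounds at level $0$ have total weight greater than $8e_1$.

Suppose that $g$ positives remain in the pool after a down round at level $a$. Each of them either was not a suspect or failed its retest. By Lemma 2.3(b), the number of false negatives in that round is at least
$$w_a\min\{g,2h_a\}/8.\tag{14}$$
If a positive remained at the end, the down rounds at level $0$ would therefore contain more than $e_1$ false negatives. So every positive is accepted. Each accepted negative requires at least $w_a/2>e_0/\ell$ false positives of its own, so fewer than $\ell$ negatives are accepted.

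It remains to count the rounds. Match each up round at a level $a<m$ with the latest earlier down round at level $a+1$. Distinct up rounds receive distinct partners.

If the pool has at most $h_a$ positives during the up round, then that round contains at least $n_a/2$ false positives, by Lemma 2.3(a). Otherwise its partner contains at least $n_{a+1}/16$ false negatives, by (14). In both cases the weight of the pair is at most $32$ times the number of errors in it. An up round at level $m$ contains at least $n_m/2$ false positives, because $h_m\ge d$.

Thus the up rounds and their partners have total weight at most $32E$, and there are at most $32m$ of them. Each level $a\ge1$ has at most one unmatched down round. The down rounds at level $0$ have total weight at most $8e_1+n_0$, and there are at most $8m+1$ of them.

Altogether the scheme stops within $42m$ rounds, and it uses $O(E+\sum_an_a)$ tests. □
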